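# The Number of Rounds Needed for Integer Programming When the Dimension is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how many rounds of sampling are needed to solve an integer linear program with $n$ constraints and $d$ bounded variables. Here $d$ is fixed, $n\to\infty$, and computation is free. In each round the algorithm selects $n^\alpha$ constraints, using priorities that may depend on everything seen earlier. The number of rounds needed is

$$\Theta(d)\ \text{ for fixed }\alpha\in(1/2,1),\qquad \Theta(d^2)\ \text{ for fixed }\alpha\in(0,1/2).$$

For comparison, Clarkson's algorithm uses about $2^d$ rounds, and linear programming needs $O(d)$ rounds for every fixed $\alpha$. Both upper bounds also hold for the number of passes of a streaming algorithm. The linear lower bound holds for all randomized streaming algorithms with $o(n)$ bits of memory, and the quadratic one for those with $o(n^{1/4})$ bits.

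## 1 Introduction

Clarkson's algorithms [Cla95] handle a long list of constraints by alternating between two activities: solving a subproblem, and scanning the list for constraints to put in the next subproblem. With subproblems of about $\sqrt n$ constraints, a linear program takes $O(d)$ scans and an integer program takes $O(2^d)$. In both cases the analysis credits a scan with finding one of the constraints that determine the optimum, and an integer optimum may depend on $2^d-1$ constraints [Doi73, Bel77, Sca77].

Much more is now known about solving the subproblems [LTF26, Luo26]. When the list is too long to store, however, the number of scans is a cost in its own right. Chan and Chen [CC07] studied it for linear programming. Assadi, Karpov and Zhang [AKZ19] adapted Clarkson's reweighting method to solve linear programs in $O(d/\alpha)$ passes, storing about $n^\alpha$ constraints. For integer programs their method gives $O(2^d/\alpha)$ passes. The extension of Clarkson's method by De Loera et al. [DLOR15] likewise depends on the Helly number $2^d$.

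How many rounds does integrality really cost? The answer changes at sample size $\sqrt n$. Constant factors in sample sizes and memory bounds may depend on $d$ and $\alpha$ throughout.

Above $\sqrt n$, integrality costs nothing in order of magnitude. For $1/2<\alpha<1$, samples of size $O(n^\alpha\log^2n)$ give a solution in

$$1+\left\lceil\frac{\alpha\lfloor d/2\rfloor}{2\alpha-1}\right\rceil$$

rounds (Theorem 3.4). This is at most $d+1$ for $\alpha=2/3$, and it is $\lfloor d/2\rfloor+2$ for $\alpha$ close to $1$. With samples of size $o(n)$, at least $\lfloor(d-1)/2\rfloor$ rounds are necessary.

Below $\sqrt n$, integrality costs a factor of $d$. For any $\alpha>0$, samples of size $O(n^\alpha\log n)$ give a solution in $O(d^2/\alpha)$ rounds (Theorem 4.3). With samples of size $o(\sqrt n)$, about $d^2/16$ rounds are necessary. The same number of passes is necessary for any streaming algorithm with $o(n^{1/4})$ bits (Theorem 5.4).

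These results concern access to the constraints. No improvement in running time is claimed.

Several ingredients are borrowed. Triangulating a sample polytope and bounding its conflict lists is due to Clarkson [Cla88]; related covers appear in communication protocols [BKMS21]. The $O(d^2/\alpha)$ bound combines Lenstra's branching [Len83] with the reweighting of [Cla95, AKZ19]. The lower bound draws on pointer chasing [NW93], and on the difficulty of finding one special coordinate among many [AMOP08, Sha14].

Two ideas appear to be new. The first is a pruning rule that makes progress by discarding regions of space, so that the constraints determining the optimum need not be found one at a time. The second is a construction that reuses the same variables for $\Omega(d)$ pointer chases, each of length $\Omega(d)$, and conceals each chase until the preceding one is finished.

The pruning algorithm is described in §2 and analyzed in §3. Small samples are treated in §4, and the lower bounds in §5.

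## 2 Integer programming with large samples

### 2.1 The problem

The problem is

$$\max\{cx \mid x\in H\text{ for all }H\in S;\ \|x\|_\infty\le U;\ x\text{ integral}\},$$

where $S$ is a list of $n$ closed rational halfspaces in $\mathbb R^d$ and $d\ge2$. The values $n$, $c$ and $U$ are known in advance. The number of rounds will not depend on $U$ or on the sizes of the coefficients.

For $R\subset S$, let $\mathcal P(R)$ be the set of real points of the box $\|x\|_\infty\le U$ that satisfy $R$. Write $x\succ y$ if $(cx,x_1,\dots,x_d)$ is lexicographically greater than $(cy,y_1,\dots,y_d)$. The sets $\{x\mid x\succ y\}$ and $\{x\mid x\succeq y\}$ are convex. If the problem is feasible, $x^*$ denotes its greatest solution in this order.

### 2.2 Rounds

We use two models. In both, computation is free, and the answer must be correct with probability at least $2/3$ on every input.

A *selection* assigns a priority to every possible pair consisting of a position in the list and a constraint. It returns the input pair of highest priority, with ties broken by position. A *selection algorithm* makes $M$ selections simultaneously in each round. These may depend on random choices and on all answers from earlier rounds.

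One example of a selection is finding the constraint most violated by a given point. Another is a *weighted draw*, which returns $H\in S$ with probability proportional to a weight $w(H)$. For this, give $H$ in position $j$ the priority $w(H)/E_j$, where the $E_j$ are independent exponential variables. If all weights vanish, the answer reveals that fact.

A *streaming algorithm* reads $S$ in order once per round, and answers after the last round. It is charged for the memory it carries from one constraint to the next.

Our algorithms use only weighted draws, with integer weights of size $n^{O(1)}$ computed from constraints drawn earlier. By reservoir sampling, they are also streaming algorithms that store the drawn constraints and $O(\log n)$ further bits per draw.

### 2.3 The algorithm

Fix $\alpha\in(1/2,1)$ and put $D=\lfloor d/2\rfloor$. Draw a uniform sample $R$ of size $\lceil n^\alpha\rceil$. Cover $\mathcal P(R)$ by at most $c_dn^{\alpha D}$ *cells*, each the convex hull of $d+1$ points of $\mathcal P(R)$, called its corners. Here $c_d\ge1$ depends only on $d$; see Lemma 3.2.

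A constraint *conflicts* with a cell if some corner violates it. Any constraint violated somewhere in a cell conflicts with that cell.

The algorithm maintains a list $\Lambda$ of live cells. In each round it fetches the constraints that conflict with many live cells. It then solves the integer program in each live cell, using the fetched constraints only, and keeps the cells with the best results. Figure 1 gives the details.

```
draw R;  Λ ← the cells covering P(R);  g ← 2^d c_d n^(2α−1);
while Λ is not empty do
    V ← {H ∈ S | H conflicts with at least |Λ|/g cells of Λ};
    for σ ∈ Λ do x_σ ← the greatest integral point of σ satisfying V;
    if |Λ| ≤ g then
        return the greatest x_σ, or "infeasible" if none exists;
    k ← ⌊(2^d − 1)|Λ|/g⌋ + 1;
    delete the cells for which x_σ does not exist;
    keep the k cells with greatest x_σ (all, if fewer remain);
od;
return "infeasible";
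```

*Figure 1: The pruning algorithm. Ties between cells are broken by a fixed order.*

The list $\Lambda$ can be much longer than $n$. It need not be stored, since it is determined by $R$ and the earlier sets $V$.

## 3 Analysis of the pruning algorithm

The first two lemmas are standard [HW87, Cla88].

**Lemma 3.1** *Let $R$ consist of at least $(d+1)\ln(n+1)/\varepsilon$ independent weighted draws. With probability at least $1-1/n$, each point of $\mathcal P(R)$ violates constraints of total weight at most $\varepsilon w(S)$.*

*Proof.* As a point ranges over $\mathbb R^d$, its set of violated constraints takes at most $\sum_{i\le d}\binom ni\le(n+1)^d$ values. A set of weight greater than $\varepsilon w(S)$ is missed by $R$ with probability at most $(n+1)^{-d-1}$. □

**Lemma 3.2** *A bounded intersection of $h$ halfspaces in $\mathbb R^d$ is the union of $O(h^D)$ sets, each the convex hull of $d+1$ of its points.*

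*Proof.* A simple polytope with at most $h$ facets has $O(h^D)$ vertices [McM70]. Its bottom-vertex triangulation has at most $d!$ times that many simplices.

For a general nonempty intersection, move the bounding hyperplanes outward by generic amounts tending to zero. The resulting polytopes are simple. Along a subsequence, their triangulations have equally many simplices and all the corners converge. The limits lie in the original polytope and cover it. □

The next lemma is the reason for the algorithm.

**Lemma 3.3** *If the problem is feasible, then at all times some live cell contains $x^*$.*

*Proof.* Doignon's theorem [Doi73] says that a finite family of convex sets with no common integral point has a subfamily of at most $2^d$ sets with no common integral point. Apply it to $S$ together with the part of the box where $x\succ x^*$. The latter set must belong to the subfamily. So there is $S^*\subset S$, with $|S^*|\le2^d-1$, such that every integral point $x\succ x^*$ of the box violates a member of $S^*$.

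Initially the cells cover $x^*$. In a pruning step, call a live cell *high* if $x_\sigma\succ x^*$. Such an $x_\sigma$ violates a member of $S^*\setminus V$, which therefore conflicts with $\sigma$. Each constraint outside $V$ conflicts with fewer than $|\Lambda|/g$ live cells. Hence there are at most $k-1$ high cells, and all of them are kept.

If a high cell contains $x^*$, we are done. Otherwise a live cell containing $x^*$ has $x_\sigma=x^*$. The first cell in the ranking after the high ones then also has $x_\sigma=x^*$. That cell contains $x^*$ and is kept. □

**Theorem 3.4** *Fix $d\ge2$ and $\alpha\in(1/2,1)$. With probability tending to $1$ as $n\to\infty$, the pruning algorithm solves the problem in at most*

$$1+\left\lceil\frac{\alpha\lfloor d/2\rfloor}{2\alpha-1}\right\rceil$$

*rounds of $O(n^\alpha\log^2n)$ weighted draws.*

*Proof.* Put $p=\lceil\alpha D/(2\alpha-1)\rceil$. When $|\Lambda|>g$, we have

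$$k\le 2^d|\Lambda|/g\le|\Lambda|/n^{2\alpha-1}.$$

After at most $p-1$ pruning steps, therefore, $|\Lambda|\le c_dn^{2\alpha-1}\le g$. So the loop is entered at most $p$ times.

When $|\Lambda|\le g$, the set $V$ contains every constraint that conflicts with a live cell. Every $x_\sigma$ is then feasible for $S$, and the answer is correct by Lemma 3.3.

By Lemma 3.1, with probability $1-1/n$ each cell conflicts with $O(n^{1-\alpha}\log n)$ constraints. Counting conflicting pairs gives

$$|V|=O(gn^{1-\alpha}\log n)=O(n^\alpha\log n).$$

Membership in $V$ can be decided from a constraint alone and the earlier draws. Give weight $1$ to members of $V$ and weight $0$ to the rest. One round of $O(n^\alpha\log^2n)$ draws then finds all of $V$ with probability $1-1/n$. □

## 4 Integer programming with small samples

### 4.1 Thin sets

A *lattice flat* is the affine hull of a nonempty set of integral points. On a lattice flat $\Phi$ of dimension $j$, we use coordinates that identify its integral points with $\mathbb Z^j$. A subset of $\Phi$ has *width at most $W$* if $hx$ varies by at most $W$ on it, for some nonzero $h\in\mathbb Z^j$. Its integral points then lie in at most $W+1$ lattice flats of dimension $j-1$.

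The flatness theorem (see [KL88]) gives a constant $\omega_d$ such that, for $1\le j\le d$, every bounded convex subset of $\mathbb R^j$ without integral points has width at most $\omega_d$. (For sets with empty interior this follows from Dirichlet's approximation theorem.) Put $W=2\omega_d+2$.

**Lemma 4.1** *Let $\Phi$ be a lattice flat of positive dimension containing $x^*$. There is $S'\subset S$, with $|S'|\le2d$, such that $\{x\in\Phi\cap\mathcal P(S')\mid x\succeq x^*\}$ has width at most $W$.*

*Proof.* The set $\{x\in\Phi\cap\mathcal P(S)\mid x\succeq x^*\}$ has exactly one integral point, so it misses a coset of $2\mathbb Z^j$. Thus $a\le hx\le a+2\omega_d$ on this set, for some $a$ and some nonzero integral $h$.

Consider the convex set of points of $\Phi$ in the box with $x\succeq x^*$ and $hx\le a-1$. None of its points satisfies all of $S$. By Helly's theorem, at most $d$ members of $S$ suffice to exclude it. Another $d$ members exclude the corresponding set with $hx\ge a+2\omega_d+1$. □

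### 4.2 The algorithm

Fix $\alpha\in(0,1)$, and put

$$\beta=\lceil n^\alpha\rceil,\qquad\rho=\lceil4d/\alpha\rceil,\qquad\varepsilon=\frac1{(d+1)\rho\beta}.$$

To *expand* a lattice flat $\Phi$ of dimension $j\ge1$, give every constraint weight $1$ and perform the following round $\rho$ times.

1. Draw a sample $R$ of the size in Lemma 3.1. Let $Y$ list the integral points of $\Phi\cap\mathcal P(R)$ in decreasing order.
2. Let $Y_0$ be the longest initial segment of $Y$ with width at most $(d+1)W$. Output at most $(d+1)W+1$ lattice flats of dimension $j-1$ that cover $Y_0$.
3. If $Y_0\ne Y$, let $Y_1$ be $Y_0$ together with the next point. In the affine hull of $Y_1$, take a simplex of maximum volume with vertices in $Y_1$. Multiply by $\beta$ the weight of each constraint violated by some vertex.

**Lemma 4.2** *If $x^*\in\Phi$ and $n\ge3$, then with probability at least $1-\rho/n$ some output flat contains $x^*$.*

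*Proof.* Assume the conclusion of Lemma 3.1 in every round. Each round multiplies the total weight by at most $1+(d+1)\varepsilon\beta=1+1/\rho$, so the final total is at most $en$.

The list $Y$ always contains $x^*$. Consider a round in which $x^*\notin Y_0$. Then every point of $Y_1$ is $\succeq x^*$, and $Y_1$ does not have width at most $(d+1)W$.

Since the simplex has maximum volume, each point of $Y_1$ is an affine combination of its at most $d+1$ vertices, with coefficients in $[-1,1]$. If the vertex set had width at most $W$, then $Y_1$ would have width at most $(d+1)W$. So some vertex violates a member of the set $S'$ of Lemma 4.1.

If this happened in every round, some member of $S'$ would reach weight at least $\beta^{\rho/2d}\ge n^2>en$, a contradiction. □

**Theorem 4.3** *Fix $d\ge2$ and $\alpha\in(0,1)$. With probability tending to $1$ as $n\to\infty$, the problem can be solved in $d\lceil4d/\alpha\rceil+1$ rounds of $O(n^\alpha\log n)$ weighted draws.*

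*Proof.* Expand $\mathbb R^d$, then expand all the resulting flats simultaneously, and continue for $d$ stages. The number of flats is bounded in terms of $d$ and $\alpha$. The last stage outputs integral points. By Lemma 4.2 they include $x^*$, if it exists, with probability $1-O(1/n)$. In one more round, test each of these points by trying to draw a constraint that it violates. Return the greatest feasible one, or report infeasibility. □

## 5 Lower bounds

### 5.1 The instances

The instances have $T$ levels. Each level is a pointer chase through $m$ tables of size $F$, carried out on the same $m$ planar variables at a finer scale than the level before.

There is a difficulty: the constraints of a fine level reveal where the coarser chases ended. We will add a common random mask to their constant terms, so that each one alone reveals nothing, and place them among $A-1$ families of decoys. The end of one chase identifies the true family of the next.

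Let $T,m\ge1$, $F\ge2$ and $1\le A\le F^3$, and write $[F]=\{1,\dots,F\}$. The $2m+2T+1$ variables are

$$y_1,\dots,y_m\in\mathbb Z^2,\qquad z_1,\dots,z_{T+1}\in\mathbb Z,\qquad u_1,\dots,u_T\in\mathbb Z.$$

The *pointers* are $v_i\in[A]$ and $s_{i,b}\in[F]$, for $i\in[T]$ and $b\in[m]$, together with $v_{T+1}\in[F]$. We also write $s_{i,m+1}$ for $v_{i+1}$. Put

$$L=4F^3,\qquad\tau=\frac1{4L^m},\qquad B=12L^{m+2},$$

$$a_{i,b}=\sum_{j<i}B^{T-j}\,(s_{j,b},\,s_{j,b}^2),\qquad q_{i,b}=\frac{y_b-a_{i,b}}{B^{T-i}}.$$

For $q=(q',q'')\in\mathbb R^2$, let $\Delta_s(q)=q''-2sq'+s^2$. This function is affine in $q$, and $\Delta_s(t,t^2)=(s-t)^2$.

Level $i$ has $mF+2$ *slots*. A slot with *label* $t$ stands for the following inequality.

| Slot | Inequality |
|---|---|
| anchor | $0\le0$ |
| start | $\Delta_t(q_{i,1})\le\tau$ |
| $(b,s)$, for $b<m$ and $s\in[F]$ | $\Delta_t(q_{i,b+1})\le\tau+L\Delta_s(q_{i,b})$ |
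| $(m,s)$, for $s\in[F]$ | $t-z_{i+1}\le\tau+L\Delta_s(q_{i,m})$ |

Labels range over $[F]$, except that those of the slots $(m,s)$ have the same range as $v_{i+1}$. A labelling is *proper* if the start slot has label $s_{i,1}$, and slot $(b,s_{i,b})$ has label $s_{i,b+1}$ for every $b\in[m]$.

**Lemma 5.1** *The inequalities of a proper labelling of level $i$ hold when $y_b=a_{T+1,b}$ for all $b$ and $z_{i+1}=v_{i+1}$. At any point, they imply $z_{i+1}\ge v_{i+1}-1/2$.*

*Proof.* At the given point, $q_{i,b}$ differs from $(s_{i,b},s_{i,b}^2)$ by at most $2F^2/B$ in each coordinate. So for $s\in[F]$, the value $\Delta_s(q_{i,b})$ differs from $(s-s_{i,b})^2$ by at most $6F^3/B=\tau/(2L)$. This verifies the start inequality.

In slot $(b,s_{i,b})$, the left side is at most $\tau/(2L)$ and the right side is at least $\tau/2$. In any other slot $(b,s)$, the left side is at most $F^3$ and the right side is at least $L/2=2F^3$.

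For the second claim, chain together the start inequality and those of the slots $(b,s_{i,b})$. They give

$$v_{i+1}-z_{i+1}\le\tau(1+L+\dots+L^m)\le1/2.\qquad\square$$

Integrality will turn this last bound into $z_{i+1}\ge v_{i+1}$, while leaving the $y_b$ room to move at the next scale.

Multiply the inequality of level $i$, slot $e$ and label $t$ by $B^T$, and write it as

$$\ell_{i,e,t}(x)+\kappa_{i,e,t}\le0.$$

The linear form $\ell_{i,e,t}$ has integer coefficients and does not depend on the pointers. The integer $\kappa_{i,e,t}$ involves only the pointers $s_{j,b}$ with $j<i$ and $b\le m$. Both vanish for the anchor.

Choose an integer $\Gamma=F^{O(Tm)}$ that bounds every $|\kappa|$, and every $|\ell|$ at the point of Lemma 5.1, for all values of the pointers and labels. Put $C=100T\Gamma$ and $G=C+\Gamma$.

Level $i$ of the input is an array with one *row* for each slot $e$ and one *column* for each $\theta\in[A]$. Each position holds an *item* $(t,o)$, consisting of a label $t$ and an offset $o\in\{0,\dots,C-1\}$. The item represents the constraint

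$$u_i-G(2\theta z_i-\theta^2)\ \ge\ o+\ell_{i,e,t}(x).\tag{1}$$

The rows $(b,s)$, for $s\in[F]$, form *table* $b$. The list $S$ presents the levels in the order $T,\dots,1$. Within a level it presents tables $m,\dots,1$, row by row, and then the start and anchor rows. The list ends with a *tail*, consisting of the constraint $z_1\ge v_1$ and any trivial constraints needed for padding.

The objective is to minimize $(z_1,u_1,\dots,z_T,u_T,z_{T+1})$ lexicographically. We take $U=F^{O(Tm)}$ large enough that the box contains the point $x^\circ$ defined below. Powers of $2U+1$ then express the objective as a linear function, whose value determines these coordinates.

The items are generated in steps. Choose the pointers, and masks $c_1,\dots,c_T\in\{0,\dots,C-1\}$, independently and uniformly. List the pointers as

$$(\sigma_0,\dots,\sigma_N)=(v_1,s_{1,1},\dots,s_{1,m},v_2,\dots,s_{T,m},v_{T+1}),\qquad N=T(m+1).$$

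In the distribution $\mathcal D_0$, all items are independent and uniform. We obtain $\mathcal D_{k+1}$ from $\mathcal D_k$ as follows.

- If $\sigma_k=v_i$, we *open* level $i$ by overwriting its column $v_i$. The start slot gets label $s_{i,1}$, and the other slots get fresh uniform labels. A slot $e$ with label $t$ gets offset $(c_i+\kappa_{i,e,t})\bmod C$.
- If $\sigma_k=s_{i,b}$ with $b\le m$, we overwrite the label of slot $(b,s_{i,b})$ in that column by $s_{i,b+1}$, and recompute its offset by the same rule.

**Lemma 5.2** *Under $\mathcal D_N$, with probability at least $49/50$, the program is feasible and every optimal solution has $z_{T+1}=v_{T+1}$.*

*Proof.* With that probability, $\Gamma\le c_i<C-\Gamma$ for every $i$, so the reduction modulo $C$ has no effect. Define $x^\circ$ by

$$y_b=a_{T+1,b},\qquad z_i=v_i,\qquad u_i=Gv_i^2+c_i.$$

At $x^\circ$ the left side of (1) is $c_i+G(\theta-v_i)^2$. For $\theta\ne v_i$ this is at least $C+\Gamma$, so (1) holds. For $\theta=v_i$, constraint (1) reads $\ell+\kappa\le0$. That column is properly labelled, so (1) holds by Lemma 5.1. Thus $x^\circ$ is feasible.

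Let $x$ be a feasible integral point at least as good as $x^\circ$. The tail gives $z_1=v_1$. Suppose $x$ agrees with $x^\circ$ on the objective coordinates through $z_i$. The anchor of column $v_i$ gives $u_i\ge Gv_i^2+c_i$, so equality holds. The constraints of that column now read $\ell+\kappa\le0$. Lemma 5.1 and integrality give $z_{i+1}\ge v_{i+1}$, so equality holds here too. The claim follows by induction. □

### 5.2 One pointer per round

Fix a deterministic algorithm that either makes $M$ selections per round, or streams with $M$ bits of memory. A *part* of the input is a table, a start row, an anchor row, or the tail.

For $\mathcal D_k$, divide the input into *segments*: the rows of the unopened levels, and the parts of the rest. Define a *transcript* of the algorithm as follows.

- For a streaming algorithm, record the memory at the end of each segment in each pass.
- For a selection algorithm, record for each selection the winning position and item in every part. This determines the answer to the selection.

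In either case, the inputs that produce a given transcript form a product set over the segments. For a selection algorithm they even form a product set over individual positions.

Let $\Pi_k$ be the transcript of the first $k$ rounds. Let $Z_k$ consist of $\sigma_0,\dots,\sigma_{k-1}$ and the masks of the levels opened in $\mathcal D_k$. Under $\mathcal D_k$, the segments are independent given $(Z_k,\sigma_k)$. They remain independent if a transcript is given as well.

Let $\epsilon_k$ be the total variation distance between the law of $(\sigma_k,Z_k,\Pi_k)$ under $\mathcal D_k$ and the law obtained by replacing $\sigma_k$ with an independent uniform value. Clearly $\epsilon_0=0$.

**Lemma 5.3** *For $k<N$ we have $\epsilon_{k+1}\le2(\epsilon_k+\eta_k)$, where $\eta_k$ is given by the following table.*

| | Streaming | Selection |
|---|---|---|
| $\sigma_k=v_i$ | $(mF+2)\sqrt{NM/A}$ | $2(m+2)NM/A$ |
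| $\sigma_k=s_{i,b}$, $b\le m$ | $\sqrt{NM/F}$ | $2NM/F$ |

*Proof.* We first describe the two kinds of step in common terms. If $\sigma_k=v_i$, the *holders* are the rows of level $i$, and *entry* $a$ of a holder is its item in column $a$. If $\sigma_k=s_{i,b}$, the only holder is table $b$ of level $i$, and entry $a$ is the label of slot $(b,a)$ in column $v_i$. Under $\mathcal D_k$, given $(Z_k,\sigma_k)$, all these entries are independent and uniform.

The step to $\mathcal D_{k+1}$ overwrites entry $\sigma_k$ of each holder $j$ by a value $W_j$. These values are determined by $Z_k$ and fresh random variables $J$. The variables $J$ include $\sigma_{k+1}$ and, when a level is opened, its mask and new labels. Given $(Z_k,\sigma_k)$, each $W_j$ by itself is uniform. When a level is opened, the mask is what ensures this.

Let the *front* consist of the holders and all segments before them. Its law under $\mathcal D_k$, given $(Z_k,\sigma_k)$, does not depend on $\sigma_k$, because $\sigma_k$ is written only later in the list.

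Let $\Pi^+$ be the transcript of $k+1$ rounds, using the segments of $\mathcal D_k$. Let $\Pi^-$ consist of $\Pi_k$ and the records for the front in round $k+1$. Those records are determined by $\Pi_k$ and the contents of the front. By the product property, the law of the front given $(Z_k,\sigma_k,\Pi_k)$ does not depend on $\sigma_k$. Hence, under $\mathcal D_k$,

$$\sigma_k\text{ is within distance }\epsilon_k\text{ of being uniform and independent of }(Z_k,\Pi^-).\tag{2}$$

Let $f_{j,a}$ be the density, relative to the uniform law, of entry $a$ of holder $j$ given $(Z_k,\sigma_k,\Pi^+)$. By the product property, it is determined by $(Z_k,\Pi^-)$. Put

$$\lambda_a=\sum_j E_\xi\,\bigl(1-f_{j,a}(\xi)\bigr)_+ ,$$

where $\xi$ is uniform. Each summand is the distance from uniform of the conditional law of one entry. We claim that

$$E\bigl[\text{average of }\lambda_a\text{ over }a\bigr]\le\eta_k.\tag{3}$$

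*For a streaming algorithm,* condition on $(Z_k,\sigma_k)$. Once all other segments are fixed, $\Pi^+$ is determined by the at most $N$ memory states that leave holder $j$. Since the segments are independent, the mutual information between that holder and $\Pi^+$ is at most $NM$ bits. Since its entries are independent, their separate mutual informations with $\Pi^+$ sum to at most $NM$.

By Pinsker's and Jensen's inequalities, a holder with $h$ entries contributes at most $\sqrt{NM/h}$ to (3). There are either $mF+2$ holders with $h=A$, or one with $h=F$.

*For a selection algorithm,* find the winner in a part by going through the possible position–item pairs in priority order. Ask of each whether it occurs, and stop at the first "yes." Throughout this process the entries are independent, and each is uniform on a subset of its range. Its distance from uniform is the excluded fraction of that range.

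Suppose a question about an entry has conditional probability $\pi$ of "yes." A "yes" increases that entry's distance by at most $1$, and a "no" increases it by at most $\pi$. The expected increase is at most $2\pi$. So the expected sum of the distances of all entries is at most twice the expected number of "yes" answers. There are at most $NM$ such answers per part, and a level has $m+2$ parts. Dividing by $A$ or by $F$ proves (3).

Now compare the two distributions. Overwriting independent entries by given values has the same effect as conditioning on those values. The holders are independent given the transcript. So for each transcript $\pi$ of positive probability under $\mathcal D_k$, Bayes' rule gives

$$\Pr_{\mathcal D_{k+1}}[\Pi^+=\pi\mid Z_k,\sigma_k,J]=\Pr_{\mathcal D_k}[\Pi^+=\pi\mid Z_k,\sigma_k]\ \prod_j f_{j,\sigma_k}(W_j).$$

Under $\mathcal D_k$, the variables $J$ are independent of $(Z_k,\sigma_k,\Pi^+)$. The distance between the two laws of $(Z_k,\sigma_k,J,\Pi^+)$ is therefore

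$$
\begin{aligned}
E_{\mathcal D_k}\Bigl(1-\prod_j f_{j,\sigma_k}(W_j)\Bigr)_+
&\le E_{\mathcal D_k}\min\Bigl\{1,\sum_j\bigl(1-f_{j,\sigma_k}(W_j)\bigr)_+\Bigr\}\\
&\le E_{\mathcal D_k}\min\{1,\lambda_{\sigma_k}\}\\
&\le\epsilon_k+\eta_k .
\end{aligned}
$$

The second inequality uses concavity and the uniformity of each $W_j$; it needs no independence among the $W_j$. The third uses (2) and (3).

Under $\mathcal D_k$, the pointer $\sigma_{k+1}$ is uniform and independent of $(Z_{k+1},\Pi^+)$. Passing to $\mathcal D_{k+1}$ changes their joint law by at most $\epsilon_k+\eta_k$, and changes the marginal law of $(Z_{k+1},\Pi^+)$ by at most the same amount. Finally, $\Pi_{k+1}$ is a function of $\Pi^+$, since opening a level only merges segments. The triangle inequality completes the proof. □

**Theorem 5.4** *Fix $d\ge5$ and put $t=\lfloor(d-1)/4\rfloor$. Consider a randomized algorithm that, with probability at least $2/3$, finds the optimal value of integer programs with $d$ variables, $n$ constraints, and integer data of $O(d^3\log n)$ bits each. As $n\to\infty$, the following hold, with constant factors depending on $d$.*

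*(a) With at most $t(t+1)$ rounds, a selection algorithm needs $\Omega(\sqrt n)$ selections per round, and a streaming algorithm needs $\Omega(n^{1/4})$ bits.*

*(b) With at most $\lfloor(d-3)/2\rfloor$ rounds, a selection algorithm needs $\Omega(n)$ selections per round, and a streaming algorithm needs $\Omega(n)$ bits.*

*Proof.* For (a), take $T=m=t$, so that $N=t(t+1)$. Take $A=F$ for selection algorithms and $A=F^3$ for streaming algorithms. Choose $F$ as large as possible subject to $TA(mF+2)+1\le n$. Then $F=\Theta(\sqrt n)$ in the first case and $F=\Theta(n^{1/4})$ in the second. Pad with trivial constraints and unused variables. The constraint coefficients have $O(d^2\log n)$ bits, and those of the objective have $O(d^3\log n)$ bits.

Fix the random choices of the algorithm so that it succeeds with probability at least $2/3$ under $\mathcal D_N$. By Lemma 5.2, the pointer $\sigma_N=v_{T+1}$ can be guessed from $\Pi_N$ with probability at least $2/3-1/50$. This probability is at most $1/F+\epsilon_N$, so $\epsilon_N\ge1/2$ for large $F$.

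Lemma 5.3 gives $\epsilon_N\le2^{N+1}\max_k\eta_k$. With our choices of $A$, every $\eta_k$ is $O(M/F)$ for selection algorithms and $O(\sqrt{M/F})$ for streaming algorithms. Hence $M=\Omega(F)$.

For (b), take $T=A=1$ and $m=\lfloor(d-3)/2\rfloor$, so that $F=\Theta(n)$. Begin at $\mathcal D_1$, where the single level is already open, and let $\Pi_k$ cover $k-1$ rounds instead of $k$. Then $\epsilon_1=0$. The proof of Lemma 5.3 applies unchanged to the remaining $m$ steps, none of which opens a level. The same argument again gives $M=\Omega(F)$. □

Theorems 3.4, 4.3 and 5.4 give the bounds stated in the abstract. To absorb the logarithmic factors, apply the upper bounds with a slightly smaller $\alpha$.

## 6 Concluding remarks

The pruning algorithm uses integrality only through the bound on $|S^*|$. If a smaller bound $K$ is known, it can replace $2^d-1$. The size of $S^*$ affects the number of constraints fetched, but not the number of rounds. The same algorithm therefore solves linear programs in $\lfloor d/2\rfloor+2$ passes, storing $o(n)$ constraints.

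Three questions remain open. First, the threshold exponent is exactly $1/2$ for selection algorithms, but for general streaming algorithms the results leave the exponents from $1/4$ to $1/2$ undecided. Second, Theorem 5.4 does not show that the factor $1/\alpha$ in Theorem 4.3 must multiply $d^2$. Third, the pruning algorithm examines $n^{\Theta(d)}$ cells. It would be useful to achieve $O(d)$ rounds with samples of size about $n^{2/3}$ in time linear in $n$.
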